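# On Computing Probabilistic Explanations for Narrow Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\delta$-sufficient reason is a set of features whose values reproduce a decision with probability at least $\delta$ when the other features are drawn at random. Arenas, Barceló, Romero and Subercaseaux showed that minimum and minimal $\delta$-sufficient reasons can be computed in polynomial time for decision trees of bounded split number, and asked whether this extends to free binary decision diagrams. We show that it does not, unless $\mathrm{PTIME}=\mathrm{NP}$. For every fixed rational $\delta\in(0,1)$, both problems are NP-hard on ordered diagrams of constant width and split number one. We then determine what can be recovered if the explanation may miss $\delta$ by a fixed $\varepsilon>0$. For ordered diagrams of width $w$ and dimension $n$, the optimal running time under the Exponential Time Hypothesis is $2^{\Theta(w^2\log w)}\,n^{O(1)}$. We prove both the lower bound and the matching upper bound. For comparison, time $2^w n^{O(1)}$ suffices when $\delta=1$.

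## 1 Introduction

**Context.** Probabilistic sufficient reasons (Wäldchen et al., 2021; Izza et al., 2021) give up a little certainty in exchange for shorter explanations. They are expensive to find. Arenas et al. (2022) proved that computing one of minimum size is NP-hard for decision trees, and so is computing one that is minimal under inclusion. Kozachinskiy (2023) showed that the minimum size cannot be approximated even with a large loss of confidence, unless SAT has quasi-polynomial algorithms.

There are two known ways around such barriers. The first is to restrict the structure of the model. Theorem 4 of Arenas et al. solves both problems on trees of bounded *split number*, in which every subtree shares few features with the rest of the tree. The second is to allow some slack in $\delta$, which makes linear models tractable (Subercaseaux et al., 2025).

**Problem.** The fifth closing question of Arenas et al. asks whether their Theorem 4 extends to free binary decision diagrams. A very favorable case is that of *ordered* diagrams of small *width* $w$. Such a diagram reads the features in a fixed order and remembers only one of $w$ states. Deterministic explanations are fixed-parameter tractable in $w$ (Ordyniak et al., 2024).

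For probabilistic explanations one has to follow a distribution over the states. Rounding this distribution to a grid, as is usual for partially observed decision processes (Lovejoy, 1991), gives confidence $\delta-\varepsilon$ in time $(wn/\varepsilon)^{O(w)}$. This leaves three questions. Is the slack necessary? Must the exponent of $n$ grow with $w$? If not, what is the right dependence on $w$?

**Our results.** We answer all three.

1. *The slack is necessary.* For every fixed rational $\delta\in(0,1)$, computing minimal or minimum $\delta$-sufficient reasons is NP-hard on ordered diagrams of constant width and split number at most one (Theorem 1). This answers the question of Arenas et al. in the negative.

2. *Even with slack, the exponent is superquadratic in the width.* Under the Exponential Time Hypothesis, every fixed slack $\varepsilon<\delta$ requires time $2^{\Omega(w^2\log w)}n^{O(1)}$. A variable slack requires time $(1/\varepsilon)^{\Omega(w)}n^{O(1)}$ (Theorem 2). Both bounds hold for minimal explanations and split number at most one.

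3. *These bounds are tight.* Time $(w^w/\varepsilon)^{O(w)}n^{O(1)}$ suffices, even for minimum explanations and for any split number (Theorem 3).

The closest result to the first item is due to Jantsch et al. (2021). They prove NP-hardness of maximizing a product of matrices of constant dimension, each chosen from a given pair. Here the two matrices of a pair cannot be designed freely, since they describe a fixed bit and a fair bit, and our hardness extends to minimality under inclusion. For the other two items, we know of no earlier lower bound on the dependence on $w$, and of no earlier algorithm whose exponent of $n$ is independent of $w$.

The exponent $w^2\log w$ comes from the *coin problem*, which asks how small a bias a narrow branching program can detect (Brody and Verbin, 2010; Steinberger, 2013). The answer is $(\log n)^{-\Theta(w)}$. Hence about $w\log\log n$ bits of each of the $w$ state probabilities can affect the final confidence by a constant. We show that a formula can be stored in that many bits, and that an algorithm can ignore the remaining ones. We borrow the known upper and lower bounds for the coin problem, and include their proofs in the form we need.

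**Organization of the paper.** Section 2 fixes terminology and Section 3 defines the problems. Section 4 presents the lower bounds and Section 5 the algorithm. Section 6 lists some questions. Complete proofs are in the appendix.

## 2 Background

Logarithms are in base two. A *binary decision diagram* (BDD) $M$ of dimension $n$ is a rooted acyclic graph. Its leaves are labeled true or false. Each other node is labeled by a feature in $[n]=\{1,\dots,n\}$ and has a 0-edge and a 1-edge. An instance $\mathbf z\in\{0,1\}^n$ selects a path from the root, and $M(\mathbf z)=1$ if this path ends in a true leaf. The diagram is *free* if no path repeats a feature. It is *ordered* (an OBDD) if the features increase along every path.

For an OBDD and $0\le i\le n$, let $Q_i$ be the set of nodes at which the path of some instance first meets a leaf or a feature greater than $i$. The *width* is $\max_i|Q_i|$. An OBDD is *layered* if all nodes of $Q_{i-1}$ are labeled $i$, for every $i\in[n]$. Inserting redundant nodes makes an OBDD layered without changing its width. We describe layered OBDDs as programs that read the features in order, know their position, and keep one of $w$ states.

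For a node $u$ of a BDD, let $N_u^\downarrow$ be the set of nodes reachable from $u$, including $u$. The *split number* is the maximum over $u$ of the number of features that label both a node in $N_u^\downarrow$ and a node outside it. For trees, this is the definition of Arenas et al.

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. We use the Exponential Time Hypothesis (ETH) in the following equivalent form (Impagliazzo et al., 2001): for some $c_0>0$, satisfiability of 3-CNF formulas of size $N$ cannot be decided in time $O(2^{c_0N})$.

## 3 Probabilistic Sufficient Reasons with Slack

Let $\mathbf x$ be the instance to be explained. By renaming edges and leaves, we may assume that $\mathbf x=\mathbf 1=(1,\dots,1)$ and $M(\mathbf 1)=1$. For any BDD $M$ and any $S\subseteq[n]$, write
$$P_M(S)=\Pr_{\mathbf z}\,[\,M(\mathbf z)=1\mid \mathbf z[i]=1\text{ for all }i\in S\,],$$
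where $\mathbf z$ is uniform. The set $S$ is a *$\delta$-sufficient reason* ($\delta$-SR) if $P_M(S)\ge\delta$.

**Definition 1.** Let $0\le\varepsilon<\delta\le1$, and let $Y$ be a $(\delta-\varepsilon)$-SR. We call $Y$ an *$\varepsilon$-minimum $\delta$-SR* if no $\delta$-SR has fewer features than $Y$. We call it an *$\varepsilon$-minimal $\delta$-SR* if no proper subset of $Y$ is a $\delta$-SR.

For $\varepsilon=0$ these are the minimum and minimal $\delta$-SRs of Arenas et al. The first notion is one of the guarantees considered by Subercaseaux et al. (2025). Every $\varepsilon$-minimum $\delta$-SR is $\varepsilon$-minimal, so we prove lower bounds for the second notion and upper bounds for the first.

Two simple algorithms serve as a baseline on OBDDs of width $w$. Both scan the features in order.

- For $\delta=1$, only the set of reachable states matters. Keeping a smallest partial solution for each such set takes time $2^wn^{O(1)}$.
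- For $\varepsilon>0$, divide the distributions over states into cells of side $\varepsilon/(wn)$, and keep one partial solution for each cell and each size. Each step loses at most $\varepsilon/n$ in confidence, and the time is $(wn/\varepsilon)^{O(w)}$.

## 4 The Complexity of Probabilistic Sufficient Reasons on Narrow Diagrams

We begin with the exact problem.

**Theorem 1.** *There is a constant $w_0$ such that the following holds for every fixed rational $\delta\in(0,1)$. Unless $\mathrm{PTIME}=\mathrm{NP}$, no polynomial-time algorithm computes minimal $\delta$-SRs for OBDDs of width at most $w_0$ and split number at most one. The same then holds for minimum $\delta$-SRs.*

Our main lower bound shows how much of this hardness survives when slack is allowed.

**Theorem 2.** *Assume ETH. There are constants $c>0$ and $w_0$ such that the following hold for every fixed rational $\delta\in(0,1)$, even on OBDDs of split number at most one.*

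*(a) For every fixed rational $\varepsilon\in(0,\delta)$, no algorithm computes $\varepsilon$-minimal $\delta$-SRs in time $2^{c\,w^2\log w}\,n^{O(1)}$, where $w$ is the width.*

*(b) For every fixed $w\ge w_0$, no algorithm that receives $\varepsilon$ as input computes $\varepsilon$-minimal $\delta$-SRs for width at most $w$ in time $(1/\varepsilon)^{cw}\,n^{O(1)}$.*

*Proof sketch for both theorems.* We turn a formula of size $N$ into $d$ linear equations over $\{0,1\}$, with coefficients of $O(N/d)$ bits. A diagram of width $O(d)$ picks one equation at random. It accepts with probability close to $1/2$ minus a multiple of the squared error in that equation. A further gadget ensures that an explanation gains nothing by fixing the features that supply the randomness. Satisfiable and unsatisfiable formulas are then separated by a confidence gap of $2^{-O(N/d)}N^{-O(1)}$. Constant values of $d$ give Theorems 1 and 2(b).

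For Theorem 2(a) we take $d^2\log d\approx N$, so that the gap is $d^{-O(d)}$. A suitable disjunction of conjunctions of independent copies multiplies the gap by $\sqrt d$ and *adds* only two to the width. After $O(d)$ rounds the gap is constant, the width is still $O(d)$, and the dimension is $2^{O(d^{3/2})}=2^{o(N)}$. Finally, rarely used detours bring the split number down to one. ∎

**Remark 1.** For minimal explanations, split number one cannot be replaced by zero. In a free BDD of split number zero, each feature labels at most one node. Given $Y$, we can therefore compute $\max_{S\subseteq Y}P_M(S)$ from the leaves up. A node takes the average value of its children, or the value of its 1-child if that is larger and its feature is in $Y$. Start from $Y=[n]$ and delete features as long as this maximum remains at least $\delta$. The final $Y$ contains a $\delta$-SR and no proper subset of it does, so $Y$ is a minimal $\delta$-SR.

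**Remark 2.** Longer explanations do not help. For every fixed $\zeta>0$, Theorem 2(a) also holds for finding a $(\delta-\varepsilon)$-SR whose size is within a factor $n^{1-\zeta}$ of that of a minimum $\delta$-SR. This is proved in Appendix B.

## 5 A Matching Algorithm

**Theorem 3.** *Given an OBDD of width $w\ge2$ and dimension $n$, and rationals $0<\varepsilon<\delta\le1$, an $\varepsilon$-minimum $\delta$-SR can be computed deterministically in time $(w^w/\varepsilon)^{O(w)}$ times a fixed polynomial in the input length.*

The grid algorithm uses precision about $1/n$ because it may lose confidence at each of $n$ steps. We instead charge the loss on an interval of features to the change in the conditional acceptance probability over that interval. The total change is small, by the following form of the coin theorem (Brody and Verbin, 2010; Steinberger, 2013).

**Lemma 1.** *Let $M$ be a layered OBDD of width at most $w$ whose dimension $n\ge2$ is a power of two, and let $L=2\log n+1$. Let $\mathbf z$ equal $1$ on a set $S$ and be uniform elsewhere. Put $Z_t=\mathbb E[M(\mathbf z)\mid \mathbf z[1],\dots,\mathbf z[t]]$. Then*
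$$\sum_{t=1}^n\mathbb E\,|Z_t-Z_{t-1}|\le L^w .$$

*Proof sketch of Theorem 3.* We merge partial solutions along a balanced binary tree of intervals. A partial solution induces a $w\times w$ transition matrix. Storing all its entries with relative precision $L^{-w}$ would put $w^3$ in the exponent.

We store the entries only up to a factor of two. Among matrices that agree to this extent, we keep the best one for each possible *context*. A context consists of a distribution at the start of the interval and a vector of acceptance probabilities at its end. It has only $2w$ coordinates, so we can afford to list the contexts with high relative precision.

To prove correctness, we replace the parts of an optimal solution by stored ones. Each replacement changes the contexts of the other intervals, so we apply Lemma 1 again each time and choose the interval that is currently cheapest to replace. ∎

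## 6 Conclusions and Future Work

The split number does not give tractability for free BDDs, even when they are ordered and have constant width. With slack, explaining an ordered diagram is fixed-parameter tractable in its width. Under ETH, the dependence on the width and the dependence on the slack in Theorem 3 are both optimal, up to the constant in the exponent. Some questions remain.

1. What is the least width at which the exact problem is NP-hard? We have not optimized $w_0$.
2. Does the lower bound $2^{\Omega(w^2\log w)}$ hold for $\varepsilon$-minimum explanations of monotone OBDDs?
3. What is the best constant in the exponent under the Strong Exponential Time Hypothesis?

## Appendix

**Organization.** Appendix A gives the basic reduction and proves Theorem 1. Appendix B amplifies its gap and proves Theorem 2 and Remark 2. Appendix C proves Theorem 3 from Lemma 1, and Appendix D proves that lemma.

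## A Proof of Theorem 1

In Appendices A and B, $\varphi$ is a 3-CNF formula of sufficiently large size $N$, and $\lambda=N^2$. As in Kozachinskiy (2023), we first study the largest value of $P_M(S)$ over all sets $S$, for diagrams that need not accept $\mathbf 1$.

**Definition 2.** A layered OBDD $M$ of dimension at least $\lambda$ *encodes $\varphi$ with gap $(a,a')$* if the following hold.

- If $\varphi$ is unsatisfiable, then $P_M(S)\le a$ for every $S$.
- If $\varphi$ is satisfiable, then for every set $F$ of fewer than $\lambda$ features there is a set $S$, disjoint from $F$, with $P_M(S)\ge a'$.

### A.1 Encoding a formula in small width

**Proposition 1.** *Let $d\le N$ be a power of two, and let $b=\lceil N/d\rceil$. In time $N^{O(1)}$ one can compute rationals $a\in[\frac14,\frac12]$ and $\gamma$, with $64^{-b}N^{-O(1)}\le\gamma\le\frac14$, and a diagram of width $O(d)$ that encodes $\varphi$ with gap $(a,a+\gamma)$. All hidden constants are absolute.*

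*Proof.* **Step 1: equations.** We follow the textbook reduction to Subset Sum. Create an unknown in $\{0,1\}$ for each literal, and two slack unknowns for each clause. Call these $s_1,\dots,s_{2N}$. Require that the two literals of each variable sum to $1$, and that the literals and slacks of each clause sum to $3$. These $N$ equations have a solution exactly when $\varphi$ is satisfiable. Every left-hand side takes values in $\{0,\dots,5\}$.

Divide the equations into $d$ parts of at most $b$ equations each. Within a part, add the equations with multipliers $1,8,8^2,\dots$. Expansions in base $8$ are unique, so we obtain an equivalent system
$$\Delta_j(s):=\sum_{i=1}^{2N}g_{j,i}\,s_i-t_j=0\qquad(j=1,\dots,d).$$
The numbers $g_{j,i}$ and $t_j$ are nonnegative integers, with $\sum_i g_{j,i}<8^b$ and $t_j<8^b$. Put $K=2\cdot8^b$ and $\kappa=2/(dK^2)$.

**Step 2: a randomized test.** We build a diagram $M_0$ with two kinds of features, *data* and *coins*. It performs a quadratic equality test, in the spirit of Paturi and Simon (1986). Each unknown $s_i$ has $\lambda$ blocks of $\lambda$ data features, and is read as $1$ exactly when one of its blocks is all ones. This is a redundant version of the encoding by conjunctions of Wäldchen et al. (2021).

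The diagram first reads $\log d$ coins to choose $j$. Let
$$s_0=1,\qquad \pi_0=\tfrac12-t_j/K,\qquad \pi_i=g_{j,i}/K\quad(1\le i\le 2N).$$
The numbers $\pi_i$ are nonnegative and their sum is less than $1$. The diagram has two registers, both initially empty. For $i=0,\dots,2N$ it does the following.

1. If $i\ge1$, it reads the data features of $s_i$.
2. For each register, it reads $\lambda$ new coins as a binary fraction in $[0,1)$. If the register is empty and the fraction is less than $\pi_i/(1-\pi_0-\dots-\pi_{i-1})$, it writes $s_i$ in the register.

At the end an empty register counts as $0$, and $M_0$ accepts when the two registers differ. Reading $s_i$ takes three states, as does comparing a fraction with a constant. Hence $M_0$ has width $O(d)$ and dimension $N^{O(1)}$.

Fix the data features and let the coins be uniform. Suppose first that each comparison succeeds with probability exactly equal to its threshold. Then each register is filled at stage $i$ with probability $\pi_i$. Given $j$, the registers end as independent bits with mean $\frac12+\Delta_j(s)/K$. The acceptance probability is therefore
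$$\frac1d\sum_{j=1}^d 2\Big(\frac12+\frac{\Delta_j(s)}K\Big)\Big(\frac12-\frac{\Delta_j(s)}K\Big)=\frac12-\kappa\sum_{j=1}^d\Delta_j(s)^2 .$$
Using fractions of $\lambda$ bits changes this by at most $2(2N+1)2^{-\lambda}$. Since $\kappa\ge2^{-O(N)}$, this error is at most $\kappa/6$.

If $\varphi$ is unsatisfiable, every $s$ has some $\Delta_j(s)\ne0$. Thus $P_{M_0}(S)\le\frac12-\frac{2\kappa}3$ for every set $S$ of data features.

If $\varphi$ is satisfiable, take a solution $s$ and any set $F$ of fewer than $\lambda$ features. For each $i$ with $s_i=1$, put into $S$ one block of $s_i$ that avoids $F$. Some unknown is misread with probability at most $2N\lambda2^{-\lambda}\le\kappa/6$. Thus $P_{M_0}(S)\ge\frac12-\frac\kappa3$.

**Step 3: protecting the coins.** It remains to deal with sets $S$ that contain coins. We use a damped version of the feature-doubling gadget of Arenas et al. (2022, Appendix B.2).

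Add unused coins until their number is a power of two, $C=2^r\ge2$. Replace each coin by a *group* of $r+1$ consecutive features. If the group is all zeros, the computation stops and accepts. If it is all ones, the computation stops and rejects. Otherwise the first feature of the group is used as the coin. After $M_0$ finishes, read one final group of $r+1$ features, and accept exactly when $M_0$ accepted and this group is all zeros. Call the result $M$. Its width is at most three times that of $M_0$, plus two.

We claim that deleting all group features from $S$ does not decrease $P_M(S)$. This is clear for the final group. We treat the other groups from last to first. Consider a group such that $S$ avoids all later groups. Let $\beta$ be the probability that a computation which passes this group stops and accepts at a later coin group. The number $\beta$ does not depend on the state of $M_0$. So the acceptance probability after passing the group lies in $[\beta,\beta+\frac1{2C}]$, whatever that state is.

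Now condition on reaching the group in any state. If $S$ avoids the group, the acceptance probability is at least
$$\frac1{2C}+\Big(1-\frac1C\Big)\beta .$$
If $S$ meets the group, then the group is never all zeros, and it is all ones with probability at least $1/C$. The acceptance probability is then at most $(1-\frac1C)(\beta+\frac1{2C})$, which is smaller. This proves the claim.

Suppose finally that $S$ contains only data features. The computation passes all coin groups with probability $\sigma=(1-1/C)^C\in[\frac14,\frac12]$. Conditioned on this event, the coins are uniform and independent of the data. Early acceptance and early rejection are equally likely, so
$$P_M(S)=\frac{1-\sigma}2+\frac{\sigma}{2C}\,P_{M_0}(S).$$
The proposition follows with $a=\frac{1-\sigma}2+\frac\sigma{2C}(\frac12-\frac{2\kappa}3)$ and $\gamma=\frac{\sigma\kappa}{6C}$. ∎

### A.2 Reducing the split number

**Lemma 2.** *Let $M$ be a layered OBDD of width $w$ and dimension $n$. In time polynomial in $n$, $w$ and $\lambda$, one can add new features and obtain an OBDD $M'$ of width at most $w+2$ and split number at most one. It satisfies $M'(\mathbf 1)=M(\mathbf 1)$ and*
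$$|P_{M'}(Y)-P_M(Y_{\rm old})|\le2^{-\lambda}$$
*for every $Y$, where $Y_{\rm old}$ is the set of features of $M$ that belong to $Y$.*

*Proof.* Put $\tau=\lambda+\lceil\log n\rceil$. For each $i\in[n]$, add a *hub*: a path of $|Q_i|$ new nodes, joined by 0-edges, whose 1-edges lead to the distinct nodes of $Q_i$. Its last 0-edge leads to an arbitrary node of $Q_i$.

For each $v\in Q_i$, add a *gate*: a path of $\tau$ new nodes, joined by 0-edges, whose 1-edges all lead to $v$. Its last 0-edge leads to the start of the hub. Redirect the old edges into $v$ to the start of its gate. Every new node gets its own new feature.

Immediately after the old feature $i$, place the features of the gates of $Q_i$, one gate after another, and then those of the hub. This makes $M'$ ordered. At any point of this stretch, the possible current nodes are one node for each $v\in Q_i$, at most one further gate node, and at most one hub node. Hence the width is at most $w+2$.

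A computation that enters no hub gives the same answer as $M$, and the computation on $\mathbf 1$ enters none. Every computation enters $n$ gates. Each of them leads to a hub with probability at most $2^{-\tau}$, whichever features are fixed to $1$. This gives the bound on $P_{M'}$.

Only old features can count toward the split number. Given a node $u$, let $i$ be the least old feature that occurs in $N_u^\downarrow$, if there is one. A node labeled $i$ reaches the hub of $Q_i$, and hence every node of $Q_i,\dots,Q_n$. So no old feature greater than $i$ occurs outside $N_u^\downarrow$, and only $i$ can be counted. ∎

### A.3 From encodings to minimal explanations

**Lemma 3.** *Let $M$ have width $w$ and encode $\varphi$ with gap $(a,a')$. Suppose that*
$$a+2^{3-\lambda}\le\delta-\varepsilon\qquad\text{and}\qquad\delta\le a'-2^{-\lambda}.$$
*In polynomial time one can build an OBDD $M^\star$ of width at most $w+3$ and split number at most one, with $M^\star(\mathbf 1)=1$. From any $\varepsilon$-minimal $\delta$-SR under $M^\star$, one can decide in polynomial time whether $\varphi$ is satisfiable.*

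*Proof.* Following Wäldchen et al. (2021), take the disjunction of $M$ with a long conjunction, here the conjunction of all features of $M$. This costs one state, which records that only ones have been read. Apply Lemma 2 to obtain $M^\star$. If a set $Y$ omits exactly $f$ old features, then
$$P_M(Y_{\rm old})-2^{-\lambda}\le P_{M^\star}(Y)\le P_M(Y_{\rm old})+2^{-f}+2^{-\lambda}.\tag{1}$$
Let $Y$ be an $\varepsilon$-minimal $\delta$-SR. We show that $\varphi$ is unsatisfiable exactly when $f\le\lambda-2$.

If $\varphi$ is unsatisfiable, (1) gives $a+2^{3-\lambda}\le a+2^{-f}+2^{-\lambda}$, so $f\le\lambda-2$.

Suppose that $\varphi$ is satisfiable and $f\le\lambda-2$. Let $F$ consist of the $f$ omitted old features and one old feature of $Y$. Definition 2 gives a set $S$ of old features that avoids $F$ and has $P_M(S)\ge a'$. Then $S\subsetneq Y$, and $P_{M^\star}(S)\ge\delta$ by (1). This contradicts the choice of $Y$. ∎

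The next lemma moves the gap to a prescribed threshold. Its gadget plays the role of Lemma 2 of Arenas et al.

**Lemma 4.** *Fix a rational $\delta\in(0,1)$. The diagram of Proposition 1 can be modified in polynomial time, adding an absolute constant to its width, so that Lemma 3 applies with $\varepsilon=\gamma\delta(1-\delta)/4$.*

*Proof.* Let $\theta\in[0,1]$ be a multiple of $2^{-\lambda}$. Let $B_\theta$ read $\lambda$ new features as a binary fraction and accept if it is less than $\theta$. Fixing features to $1$ can only lower the acceptance probability of $B_\theta$, which is $\theta$ when none is fixed. Thus $B_\theta\wedge M$ and $B_\theta\vee M$ encode $\varphi$. Their gaps are the images of $(a,a+\gamma)$ under $t\mapsto\theta t$ and $t\mapsto\theta+(1-\theta)t$, respectively. Reading the new features first adds only a constant to the width.

For some real $\theta\in[0,1]$, one of these two maps sends $a+\gamma/2$ to $\delta$. Its slope is at least $\delta$ in the first case and at least $1-\delta$ in the second. Rounding $\theta$ moves the endpoints of the gap by at most $2^{-\lambda}$. We therefore get an encoding with gap
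$$(\delta-2\varepsilon+2^{-\lambda},\ \delta+2\varepsilon-2^{-\lambda}).$$
For large $N$ we have $\varepsilon\ge2^{-O(N)}\ge2^{4-\lambda}$, so Lemma 3 applies. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $d=1$, then Lemma 4, then Lemma 3. This takes polynomial time, and the width is bounded by an absolute constant. A minimal $\delta$-SR is $\varepsilon$-minimal, so it decides whether $\varphi$ is satisfiable. ∎

## B Proof of Theorem 2

We amplify the gap with alternating conjunctions and disjunctions. The method goes back to Ajtai and Ben-Or (1984) and Amano (2009), and was used for narrow branching programs by Brody and Verbin (2010).

Let $M^{\ell,m}$ be the disjunction of $m$ conjunctions, each of $\ell$ copies of $M$, with all copies on disjoint features. We read the copies one after another. Besides the states of the current copy, we need one state for "the current conjunction has failed" and one for "some conjunction has succeeded". So the width grows by at most two.

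Under any set $S$ the copies are independent, and the acceptance probability of $M^{\ell,m}$ is nondecreasing in that of each copy. Suppose that $M$ encodes $\varphi$ with gap $(a,a')$. Applying Definition 2 to each copy shows that $M^{\ell,m}$ encodes $\varphi$ with gap $(h(a),h(a'))$, where
$$h(t)=1-(1-t^\ell)^m .$$

**Lemma 5.** *Let $a\in[\frac14,\frac12]$, $0<\gamma\le\frac14$, $\ell\ge3$ and $m=\lfloor a^{-\ell}/2\rfloor$. Then $m\le4^\ell$, $h(a)\in[\frac14,\frac12]$, and*
$$h(a+\gamma)-h(a)\ge\min\{\tfrac14,\ \ell\gamma/12\}.$$

*Proof.* The bound on $m$ is immediate. Since $a^\ell\le\frac18$, we have $ma^\ell\in[\frac38,\frac12]$. Hence $\frac14\le1-e^{-3/8}\le h(a)\le\frac12$. If $h(a+\gamma)\ge\frac34$, we are done. Otherwise every $t\in[a,a+\gamma]$ satisfies
$$h'(t)=m\ell\,t^{\ell-1}(1-t^\ell)^{m-1}\ge\ell\cdot ma^\ell\cdot(1-h(t))\ge\tfrac{3}{32}\ell\ge\tfrac1{12}\ell,$$
and the claim follows by integration. ∎

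*Proof of Theorem 2(a).* Let $d$ be the least power of two with $d^2\log d\ge N$. Then $d^2\log d\le8N$ and $\lceil N/d\rceil\le d\log d$. Proposition 1 gives an encoding of width $O(d)$ with $\gamma\ge d^{-6d-O(1)}$.

Apply the construction of Lemma 5 a total of $13d$ times, with $\ell=12\lceil\sqrt d\,\rceil$. Each round multiplies the length of the gap by at least $\sqrt d$, until that length reaches $\frac14$. For large $N$ we end with a gap $(a,a+\frac14)$, where $a\in[\frac14,\frac12]$. The width has grown by at most $26d$. The dimension is at most
$$N^{O(1)}(\ell4^\ell)^{13d}=2^{O(d^{3/2})}=2^{o(N)} .$$
The successive values of $a$ can be computed exactly in time $2^{o(N)}$, because each round multiplies their bit length by $O(\ell m)$.

One more round makes the gap wide enough. Put $\rho=\frac12\min\{\delta-\varepsilon,1-\delta\}$. Take a large constant $\ell$, depending on $\rho$, and $m=\lfloor\rho a^{-\ell}\rfloor$. Then $\rho/2\le ma^\ell\le\rho$. Since $a+\frac14\ge\frac32a$, we get
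$$h(a)\le\rho,\qquad h(a+\tfrac14)\ge1-\exp\!\big(-\tfrac\rho2(\tfrac32)^\ell\big)\ge1-\rho .$$

Lemma 3 now applies. In time $2^{o(N)}$ we have built an instance of dimension $n=2^{o(N)}$, split number at most one, and width $w=O(d)$. The constant in the width does not depend on $\delta$ or $\varepsilon$. So $w^2\log w\le C_1N$ for an absolute constant $C_1$. An algorithm as in the statement would decide $\varphi$ in time $2^{cC_1N+o(N)}$. This contradicts ETH when $c<c_0/C_1$. ∎

*Proof of Theorem 2(b).* Proposition 1 and Lemmas 4 and 3 give instances of width at most $w_0d$, for an absolute constant $w_0$. Given $w\ge w_0$, let $d$ be the largest power of two with $w_0d\le w$. The instances have polynomial size, and $1/\varepsilon\le64^{N/d}N^{O(1)}$. Since $w<2w_0d$, an algorithm as in the statement would decide $\varphi$ in time $2^{12cw_0N}N^{O(1)}$. This contradicts ETH when $c<c_0/(12w_0)$. ∎

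*Proof of Remark 2.* In the proof of part (a), let $n_0$ be the dimension just before Lemma 3 is applied. Add ignored features until the dimension is $n_0^t$, for a constant $t$. Then $M^\star$ has dimension $n\le n_0^{t+2}=2^{o(N)}$.

If $\varphi$ is satisfiable, there is a $\delta$-SR with at most $n_0$ features. Otherwise, by (1), every $(\delta-\varepsilon)$-SR has at least $n_0^t-\lambda$ features. For large $t$, the ratio of these two sizes exceeds $n^{1-\zeta}$. ∎

## C Proof of Theorem 3

Make the diagram layered. Add ignored features so that $n\ge2$ is a power of two; they can be deleted from the output. Add unreachable states so that every layer has exactly $w$ states. Write $P=P_M$.

For an interval $I=\{s+1,\dots,t\}$ and a set $X\subseteq I$, let $A_I(X)$ be the $w\times w$ stochastic matrix of transitions from layer $s$ to layer $t$, when the features of $X$ are $1$ and the others are uniform. It can be computed exactly in polynomial time. For every $S\subseteq[n]$,
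$$P(S)=\mu^{\mathsf T}A_I(S\cap I)\,v.\tag{2}$$
Here $\mu$ is the distribution on layer $s$, and $v\in[0,1]^w$ lists the acceptance probabilities from the states of layer $t$. Neither depends on $S\cap I$.

For a distribution $\mu$, a stochastic matrix $A$ and a vector $v$, define the *activity*
$$\operatorname{act}(\mu,A,v)=\sum_{i,j}\mu_iA_{ij}\,|v_j-(Av)_i| .$$
For the triple in (2), the activity equals $\mathbb E|Z_t-Z_s|$ in the notation of Lemma 1. That lemma and the triangle inequality give the following fact.

**Claim 1.** *For every $S$ and every collection of disjoint intervals, the activities of these intervals under $S$ sum to at most $L^w$.*

### C.1 The algorithm

Let $q=\lceil\log(8wn/\varepsilon)\rceil$ and $\xi=2^{-q}$. Let $\eta$ be the largest power of $\frac12$ that is at most $\varepsilon/(12L^{w+2})$. Define the grid
$$G=\{0,1\}\cup\{2^{-e}(1+j\eta): 1\le e\le q,\ 0\le j<1/\eta\},$$
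where $e$ and $j$ are integers. Rounding a number $y\in[0,1]$ down to $G$ decreases it by at most $\eta y+\xi$.

The *type* of a stochastic matrix $A$ lists the numbers $\min\{q,\lfloor\log(1/A_{ij})\rfloor\}$, with the value $q$ for zero entries. There are at most $(q+1)^{w^2}$ types. If $A$ and $A'$ have the same type, then
$$A'_{ij}\le2A_{ij}+\xi\qquad\text{for all }i,j.\tag{3}$$

A *test* is a pair $(\tilde\mu,\tilde v)$ with the following form. The vector $\tilde\mu$ belongs to $G^w$. The coordinates of $\tilde v$, in some order, start at $0$ and increase by steps that belong to $G$. There are at most $w!\,|G|^{2w}$ tests.

Halve $[n]$ recursively to obtain a binary tree of intervals. For each interval $I$ in this tree, we compute a family $\mathcal F_I$ of subsets of $I$.

1. If $I=\{i\}$, let $\mathcal F_I=\{\emptyset,\{i\}\}$.
2. If $I$ has halves $I_0$ and $I_1$, form the candidates $\mathcal C_I=\{X_0\cup X_1:X_0\in\mathcal F_{I_0},\,X_1\in\mathcal F_{I_1}\}$. Classify the candidates $X$ by their size and by the type of $A_I(X)$. For each class and each test, put into $\mathcal F_I$ one member of the class that maximizes $\tilde\mu^{\mathsf T}A_I(X)\tilde v$.
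3. Return a smallest $Y\in\mathcal F_{[n]}$ with $P(Y)\ge\delta-\varepsilon$.

### C.2 Correctness

**Claim 2.** *Let $X\in\mathcal C_I$, let $\mu$ be a distribution, and let $v\in[0,1]^w$. There is a set $X'\in\mathcal F_I$ with $|X'|=|X|$ and*
$$\mu^{\mathsf T}A_I(X')v\ \ge\ \mu^{\mathsf T}A_I(X)v-6\eta\operatorname{act}(\mu,A_I(X),v)-4w\xi .$$

*Proof.* Round the coordinates of $\mu$ down to $G$ to obtain $\tilde\mu$. Sort the coordinates of $v$ and round the differences between consecutive ones down to $G$. Let $\tilde v$ start at $0$ and have these rounded differences, in the same order. Then $(\tilde\mu,\tilde v)$ is a test.

Put $D_{jk}=v_j-v_k$ and $\tilde D_{jk}=\tilde v_j-\tilde v_k$. Each $|D_{jk}|$ is a sum of fewer than $w$ consecutive differences, so $|D_{jk}-\tilde D_{jk}|\le\eta|D_{jk}|+w\xi$. Using $|D_{jk}|\le1$ and $\tilde\mu_i\le\mu_i$, we obtain
$$|\mu_iD_{jk}-\tilde\mu_i\tilde D_{jk}|\le2\eta\,\mu_i|D_{jk}|+\xi+w\xi\mu_i.\tag{4}$$

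Let $X'$ be the set kept for this test from the class of $X$. Write $A=A_I(X)$ and $A'=A_I(X')$. The rows of both matrices sum to one, so
$$\mu^{\mathsf T}(A-A')v=\sum_{i,j,k}A_{ij}A'_{ik}\,\mu_iD_{jk}.$$
The same identity holds for $\tilde\mu$, $\tilde v$ and $\tilde D$. In that case its value is at most $0$, by the choice of $X'$. Subtracting the two identities and applying (4) gives
$$\mu^{\mathsf T}(A-A')v\le2\eta\sum_{i,j,k}\mu_iA_{ij}A'_{ik}\,|v_j-v_k|+2w\xi .$$
Now use $|v_j-v_k|\le|v_j-(Av)_i|+|v_k-(Av)_i|$. The first term contributes $\operatorname{act}(\mu,A,v)$ to the sum. By (3), the second contributes at most $2\operatorname{act}(\mu,A,v)+w\xi$. Since $\eta\le1$, the claim follows. ∎

**Claim 3.** *For every $S\subseteq[n]$ there is a set $S'\in\mathcal F_{[n]}$ with $|S'|=|S|$ and $P(S')\ge P(S)-\varepsilon$.*

*Proof.* We modify $S$ one level of the tree at a time, starting with the intervals of length two. At the start of a level, $S\cap I\in\mathcal C_I$ for every interval $I$ of that level.

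Suppose that $r$ intervals of the level remain untreated. By Claim 1, applied to the *current* set $S$, one of them has activity at most $L^w/r$. Call it $I$. Replace $S\cap I$ by the set that Claim 2 provides for the current $\mu$ and $v$ of (2), and mark $I$ as treated. This preserves $|S|$ and lowers $P(S)$ by at most
$$6\eta L^w/r+4w\xi .$$
When the level is finished, $S\cap I\in\mathcal F_I$ for all its intervals. This is the condition needed to start the next level.

There are $\log n\le L$ levels and fewer than $n$ replacements in total. Also $\sum_{r\le n}1/r\le L$. The total loss is therefore at most $6\eta L^{w+2}+4wn\xi\le\varepsilon$. ∎

Apply Claim 3 to a minimum $\delta$-SR. It shows that $\mathcal F_{[n]}$ contains a $(\delta-\varepsilon)$-SR of the same size. Hence the algorithm returns an $\varepsilon$-minimum $\delta$-SR.

### C.3 Running time

Let $R=(q+1)^{w^2}\,w!\,|G|^{2w}$. Every family has at most $(n+1)R$ members, so the running time is a fixed polynomial in $R$ and the input length. Since $|G|\le q/\eta+2$,
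$$R\le\big(w\,\log(2n)\,\log(2/\varepsilon)\big)^{O(w^2)}\,(1/\varepsilon)^{O(w)} .$$
We use the inequality $y^k\le k^ke^y$ twice. With $y=\log(2n)$ and $k=O(w^2)$, it gives
$$(\log(2n))^{O(w^2)}\le w^{O(w^2)}(2n)^2 .$$
With $y=\log(2/\varepsilon)$ and $k=w$, it gives $(\log(2/\varepsilon))^{w}\le w^w(2/\varepsilon)^2$. Therefore $R\le(w^w/\varepsilon)^{O(w)}n^2$, which proves Theorem 3. ∎

## D Proof of Lemma 1

The proof uses the collision argument of Brody and Verbin (2010) and the interleaved restrictions of Steinberger (2013). We give it in full because we need a bound that is uniform in $w$.

At each node whose feature is in $S$, redirect the 0-edge to the 1-child. We may then assume that $\mathbf z$ is uniform. For a Boolean function $f$, put
$$\hat f(t)=\mathbb E\big[f(\mathbf z)(2\mathbf z[t]-1)\big],$$
so that $|\hat f(t)|\le\frac12$. Let $B(w)\ge0$ be the maximum of $\sum_t\hat f(t)$ over all functions computed by layered OBDDs of width at most $w$ and dimension at most $n$.

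In a layered OBDD that computes $f$, let $V(u)$ be the acceptance probability from a node $u$, and let $u_0,u_1$ be its children. If $u$ is the random node reached in layer $t-1$, then
$$\hat f(t)=\tfrac12\,\mathbb E[V(u_1)-V(u_0)],\qquad \mathbb E|Z_t-Z_{t-1}|=\tfrac12\,\mathbb E|V(u_1)-V(u_0)| .$$
Exchanging the two edges of a node changes neither $V$ nor the distribution of the path. We can thus *sort* the diagram, so that $V(u_1)\ge V(u_0)$ at every node. Sorting preserves the second quantity and raises the first to equal it. So it suffices to prove $B(w)\le L^w$, and the maximum $B(w)$ is attained by a sorted diagram.

A diagram of width one computes a constant, so $B(1)=0$. Let $w\ge2$, and take a sorted diagram of width at most $w$ that computes $f$. Call a feature $t$ *idle* if $V(u_1)=V(u_0)$ for every node $u$ of layer $t-1$. Idle features have $\hat f(t)=0$.

Every other feature has a *collapsing value*, that is, a value whose transition map has at most $w-1$ nodes in its image. Otherwise both maps would be bijections between two layers of $w$ nodes. This would give $\sum_uV(u_1)=\sum_uV(u_0)$, and since the diagram is sorted, the feature would be idle.

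List the non-idle features in order. Set aside the last $L-1$ of them, or all of them if there are fewer. These contribute at most $L/2$ to $\sum_t\hat f(t)$. Split the rest into $L$ classes according to their position in the list modulo $L$.

Fix a class $J$. Assign uniform random values to all features outside $J$, and let $f'$ be the resulting function of the features in $J$. Then
$$\sum_{t\in J}\hat f(t)=\mathbb E\sum_{t\in J}\widehat{f'}(t).$$
Each member of $J$ is followed by at least $L-1$ non-idle features before the next member of $J$, or before the end. With probability at least $1-n2^{1-L}$, each of these stretches contains a feature that received a collapsing value.

In that event, at most $w-1$ nodes are reachable just before each member of $J$, and at the end. (Before the first member, only one node is reachable.) These sets of nodes are the layers of a diagram for $f'$, so $\sum_{t\in J}\widehat{f'}(t)\le B(w-1)$. Outside that event, the sum is at most $n/2$.

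Adding over the $L$ classes and using $n^22^{-L}=\frac12$, we obtain
$$B(w)\le\frac L2+L\big(B(w-1)+n^22^{-L}\big)=L\big(B(w-1)+1\big).$$
Hence $B(w)\le L+L^2+\dots+L^{w-1}\le L^w$. ∎
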